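# Identifiability of gene repression networks from protein counts sampled at an arbitrary period

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian inference in stochastic kinetic models (SKMs) usually relies on noisy, equally spaced measurements of a few species. Such data need not determine the rate parameters, because species are hidden and different jump processes can coincide on a time grid. We settle this question for the prokaryotic autoregulatory model when only the total protein is measured, and for every network of such genes in which each gene has one repressor. For every sampling period and all positive rates, the law of the data determines the wiring and all eight rates of each gene. Moreover, no direction in the parameter space carries zero information. It follows that the posterior mean square error after $N$ observations is of order $1/N$. The proof reads the parameters from six successive orders of an expansion that describes how large protein populations relax.

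## 1 Introduction

An SKM describes a biochemical system as a Markov jump process with unknown reaction rates. A standard test problem for inference in SKMs is the prokaryotic autoregulatory model of Golightly and Wilkinson (2005, 2011). Koblents and Míguez (2014) use it to compare nonlinear population Monte Carlo with particle Markov chain Monte Carlo. When only the total protein is observed, both methods leave large errors in some rates. Simulations cannot tell whether a longer record would remove them.

There are two reasons why it might not. First, rates acting on hidden species can compensate for one another. In the deterministic version of the model, the protein dynamics depend on transcription and translation only through the product of their rates. Second, distinct generators can have the same transition matrix over one sampling period (Speakman 1967; Bladt and Sørensen 2005). This is known as *aliasing*. The usual ways to exclude it are fast sampling, reversibility (Hansen and Scheinkman 1995), or discarding exceptional parameters of a fully observed model with a finite rate matrix (Blevins 2017). Gene networks are irreversible and partly hidden, and their hazards are unbounded.

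Earlier work on reaction networks treats other settings. Enciso et al (2021) recover a network from the transition rates of the fully observed chain, and Faul et al (2025) study the diffusion approximation. Munsky et al (2009) and Komorowski et al (2011) show, using moment equations and the linear noise approximation, that fluctuations carry information absent from the means. Grunberg and Del Vecchio (2021) consider stationary distributions. The closest results with hidden components are those of Browning et al (2025), for near-linear diffusions, and Ceccarelli et al (2026), for models of particle motion. Consistency theorems for hidden Markov models (Douc et al 2011, 2020) do not decide identifiability. We know of no previous proof that the autoregulatory model is identifiable from its sampled protein counts.

In this paper we prove it for every sampling period and every positive rate vector. The result covers all networks with one repressor per gene, even if the wiring is unknown (Theorem 1). We also show that the posterior concentrates at the parametric rate (Theorem 2).

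Section 2 defines the models and Section 3 describes the result for the autoregulatory example. Section 4 analyzes large excursions of the protein counts. The theorems are proved in Section 5, and Section 6 concludes. The lemmas are proved in the appendices.

## 2 Bayesian inference for repression networks

### 2.1 The stochastic kinetic model

There are $G\ge1$ genes. Gene $i$ has $C_i\ge 1$ copies and is repressed by the protein dimer of one gene $i^*$, possibly $i$ itself. We call the map $i\mapsto i^*$ the *wiring*. Let $u_i$ count the free copies of gene $i$, and let $r_i,p_i,d_i$ count its RNA molecules, protein monomers and free dimers. Each gene has eight reactions.

| Reaction | Hazard | Change |
|---|---|---|
| binding | $k_iu_id_{i^*}$ | $u_i-1,\ d_{i^*}-1$ |
| unbinding | $l_i(C_i-u_i)$ | $u_i+1,\ d_{i^*}+1$ |
| transcription | $\alpha_iu_i$ | $r_i+1$ |
| translation | $\beta_ir_i$ | $p_i+1$ |
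| dimerization | $a_ip_i(p_i-1)/2$ | $p_i-2,\ d_i+1$ |
| dissociation | $b_id_i$ | $p_i+2,\ d_i-1$ |
| RNA decay | $\mu_ir_i$ | $r_i-1$ |
| protein decay | $\delta_ip_i$ | $p_i-1$ |

The state $X(t)$ is an irreducible chain on $\prod_i(\{0,\dots,C_i\}\times\mathbb N^3)$, with generator $Q$. The vector $\theta\in\mathbb R^K$, $K=8G$, collects the logarithms of the rates. The class includes the wirings of the toggle switch (Gardner et al 2000) and the repressilator (Elowitz and Leibler 2000). It also includes a self-repressing regulator with any number of targets.

### 2.2 The inference problem

Let $Z_i=p_i+2d_i$. The observations are
$$y_j=Z(j\Delta)+\varepsilon_j,\qquad j=1,\dots,N,$$
where the $\varepsilon_j$ are independent $\mathcal N(0,\sigma^2I)$ vectors, independent of $X$. We call the stationary law of $(Z(j\Delta))_{j\in\mathbb Z}$ the *sampled law*. Gaussian characteristic functions do not vanish, so the law of the observations determines the sampled law.

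Mass-action kinetics alone does not prevent aliasing. Consider three species converted cyclically, at rate $c_+$ in one direction and $c_-$ in the other. The generator of one molecule is circulant, with nonzero eigenvalues $-\frac32(c_++c_-)\pm\frac{\sqrt3}2\mathrm i(c_+-c_-)$. Transferring $2\pi/(\sqrt3\Delta)$ from $c_-$ to $c_+$ therefore leaves the sampled process unchanged, even under complete observation.

## 3 Example: Prokaryotic autoregulatory model

For $G=1$ we obtain the partial observation scenario of Koblents and Míguez (2014), with $(c_1,\dots,c_8)=(k,l,\alpha,\beta,a,b,\mu,\delta)$. Their smallest mean square errors for $\log c_5$ and $\log c_6$ in that scenario are $4.07$ and $7.02$, against prior values of $6.79$ and $12.48$.

Suppose the protein count reaches a large value $\Omega$. The gene is then almost always repressed, and the count falls at a speed of order $\sqrt\Omega$. We show that the rates of change of its cumulants reveal the following quantities.

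| Order | Quantities identified |
|---|---|
| $\Omega^{1/2}$ | $c_8\sqrt{c_6/c_5}$ |
| $1$ | $c_8(c_6+c_8)/c_5$ |
| $\Omega^{-1/2}$ | $c_8^2/c_5$ |
| $\Omega^{-1}$ | $c_4/c_7$ and $c_2c_3/c_1$ |
| $\Omega^{-3/2}$ | $c_4$ and $c_2/c_1$ |
| $\Omega^{-2}$ | $c_3/c_1$ |

These eight quantities determine the eight rates. The complete observation scenario is covered too, since $Z$ is a linear function of the state.

## 4 Asymptotic analysis of large excursions

### 4.1 Scope of the analysis

The sampled law determines every conditional law given a past event of positive probability. We condition on large protein counts and wait until the hidden variables have relaxed. The cumulants of $Z$ then evolve without oscillation, so sampling does not conceal their rates of change.

We use a generating function divided by a Poisson factor, an idea from the Poisson representation of Gardiner and Chaturvedi (1977). The elimination of fast variables follows the principle of stochastic averaging (Kang and Kurtz 2013). Here it must be controlled to high order, from a hidden initial state whose law is unknown.

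### 4.2 Notation and basic assumptions

We assume the following.

- **A1.** All rates are positive and $X$ is stationary.
- **A2.** The numbers $G$, $C_i$, $\Delta>0$ and $\sigma^2>0$ are known.

The symbols $c$ and $L$ denote small and large positive constants, and $\lesssim$ denotes an inequality up to a constant. Put
$$\rho_i=\sqrt{b_i/a_i},\qquad \kappa_i=\delta_i\rho_i,\qquad w_i=Z_i-2\sum_{j:\,j^*=i}u_j .$$
Only translation and protein decay change $w_i$.

**Lemma 1.** *The following hold uniformly for $\theta$ in a compact set.*

*(a) The chain is non-explosive and has a unique stationary law $\pi_\theta$, with an exponential moment. The stationary process is strongly mixing at a geometric rate.*

*(b) The probability $\pi_\theta(x)$ is $C^1$ in $\theta$, and $|\nabla\log\pi_\theta(x)|\lesssim(1+|x|)^9$.*

*(c) Let $f$ be a polynomially bounded function of the state at finitely many times in a bounded interval. Then $E_\theta f$ is $C^1$ and $\nabla E_\theta f=E_\theta[fS]$. The score $S$ is $\nabla\log\pi_\theta$ at the initial state plus the vector of compensated reaction counts on that interval.*

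**Proof.** See Appendix A. ∎

Fix $\lambda\in(0,\infty)^G$, let $\Omega\to\infty$, and set $z=\lfloor\lambda\Omega\rfloor$ and $T=\Delta\lceil\log^2\Omega\rceil$. An event has *overwhelming probability* if its complement has probability $O(\Omega^{-j})$ for every $j$.

**Lemma 2.** *Given $Z(-T)=z$, with overwhelming probability $Z(0)=z+O(\Omega/\sqrt{\log\Omega})$ and, for all $i$ and $t\in[0,2T]$,*
$$r_i(t)\le\log^3\Omega,\qquad \big|p_i(t)-\rho_i\sqrt{Z_i(0)}\big|\le\Omega^{0.4},\qquad \big|Z_i(t)-Z_i(0)+\kappa_it\sqrt{Z_i(0)}\big|\le\Omega^{0.4}.$$
*On $[-T,2T]$, every conditional moment of $\sup|X|$ and of $S$ is polynomially bounded in $\Omega$.*

**Proof.** See Appendix B. ∎

By the pigeonhole principle, there is an integer vector $n=(\lambda+o(1))\Omega$ such that $P(Z(0)=n\mid Z(-T)=z)\ge\Omega^{-G}$. Define
$$\mathcal E=\{Z(-T)=z,\ Z(0)=n\},\qquad m_i=\rho_i\sqrt{n_i}.$$
Lemma 2 remains true given $\mathcal E$. The same event serves for every model with the same sampled law.

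For a time-dependent formal power series $Y$, we write $Y=\tilde O(\Omega^x)$ if each coefficient, and each of its time derivatives, is bounded by $\Omega^{x+o(1)}$ on $[\epsilon T,2T]$ for every fixed $\epsilon>0$.

### 4.3 The generating function

Introduce formal variables $s_i,q_i,v_i,e_i$ and define
$$H(t)=E\Big[\prod_i(1+s_i)^{n_i-w_i}(1+q_i)^{p_i}(1+v_i)^{r_i}(1+e_i)^{u_i}\exp(-s_i\delta_im_it-q_im_i)\,\Big|\,\mathcal E\Big],$$
with all counts evaluated at time $t\ge0$. Let $\Phi=\log H$.

For any series $Y$, obtain $Y^{\rm obs}$ by setting $q=v=0$ and $e_j=\omega(s_{j^*})$, where $\omega(s)=(1+s)^{-2}-1$. Then
$$\Phi^{\rm obs}(t)=\log E\Big[\prod_i(1+s_i)^{n_i-Z_i(t)}\,\Big|\,\mathcal E\Big]-t\sum_is_i\kappa_i\sqrt{n_i}.\tag{1}$$
At sampling times, the first term depends only on the sampled law.

Dynkin's formula gives $\partial_tH=\mathcal LH$ coefficientwise, with $\mathcal L=\sum_i\mathcal L_i$. Omitting the index $i$ and writing $*$ for $i^*$,
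$$\begin{aligned}\mathcal L_i={}&-\delta mq+\delta(s-q)\partial_q-(q+q^2/2)(2am\partial_q+a\partial_q^2+b\mathcal X_i)\\&+\Big[\beta\frac{(q-s)(1+v)}{1+s}-\mu v\Big]\partial_v+\alpha v(1+e)\partial_e\\&+le\big(C-(1+e)\partial_e\big)-\frac k2\,e\,\partial_e\,(n_*-\mathcal X_*).\end{aligned}\tag{2}$$
Here we used $am^2=bn$. The operator
$$\mathcal X_i=(1+s)(\delta mt+\partial_s)+(1+q)(m+\partial_q)-2\sum_{j:\,j^*=i}(1+e_j)\partial_{e_j}$$
represents multiplication by $n_i-2d_i$.

Write $Y_\nu$ for the coefficient of a monomial $\nu$, and $|\nu|$ for its degree. A monomial is *pure* if it contains only $s$ variables. Its *speed* $\varsigma(\nu)$ is $1$ if it contains an $e$, is $1/2$ if it contains a $q$ but no $e$, and is $0$ otherwise. The equation $(\partial_t-\mathcal L)Y=F$ reads
$$Y_\nu'+\gamma_\nu Y_\nu=\sum_{\nu\to\nu'}\mathcal L_{\nu\nu'}Y_{\nu'}+F_\nu,\tag{3}$$
where the sum is finite and
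$$\gamma_\nu=\sum_i\big(\tfrac12k_in_{i^*}\deg_{e_i}\nu+2a_im_i\deg_{q_i}\nu+\mu_i\deg_{v_i}\nu\big).$$
Unless $\nu$ is pure, $\gamma_\nu$ has order $\Omega^{\varsigma(\nu)}$.

Each remaining term of (2) gives an arrow $\nu\to\nu'$. If the term contains some $m_i$, its size is $O(\sqrt\Omega\,T)$ and we assign it *cost* $\varsigma(\nu)-1/2$. Otherwise its size is $O(1)$ and its cost is $\varsigma(\nu)$. We also draw a zero-cost arrow from each pure $\nu$ to every other monomial that contributes to $Y^{\rm obs}_\nu$.

All costs are nonnegative, because terms containing an $m_i$ have a factor $q$ or $e$. Inspection of (2) gives two further properties.

- **P1.** An arrow raises the degree by at most one, and only at cost at least $1/2$. The terms that raise it are $q\partial_q^2$ and the products of $e\partial_e$ with another derivative.
- **P2.** A zero-cost arrow strictly lowers $3\deg_s+2\deg_v+\deg_q+\deg_e$. Such an arrow only deletes variables, replaces $s$ by $q$, $v$ or $e$, or replaces $v$ by $e$.

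A real function $\varphi$ on monomials is *admissible* if $\varphi(\nu')\le\varphi(\nu)+\text{cost}$ along every arrow. Constants are admissible. So is
$$\varphi_0(\nu)=-\max\big(\deg_e\nu,\ \mathbf 1\{\deg_v\nu>0\}\big).$$
Indeed, only unbinding lowers $\deg_e$, by one and at cost one. Only transcription lowers $\deg_v$, and it leads to a monomial containing $e$.

Call $Y$ *tempered* if for every $j$ there is an $L_j$ such that $|\partial_t^jY_\nu|\le\Omega^{L_j+0.4|\nu|+o(1)}$ on $[0,2T]$ for all $\nu$. Let $\mathcal L^\circ$ be $\mathcal L$ with all terms containing $e$ or $\partial_e$ deleted.

**Lemma 3.** *Let $Y$ be tempered, let $(\partial_t-\mathcal L)Y=F$, and let $\varphi$ be admissible. Suppose that*

*(i) $F_\nu=\tilde O(\Omega^{\varphi(\nu)+\varsigma(\nu)})$ for every $\nu$;*

*(ii) for each pure $\nu$, either $Y_\nu$ or $Y_\nu^{\rm obs}$ is bounded by $\Omega^{\varphi(\nu)+o(1)}$ at the sampling times in every window $[\epsilon T,2T]$.*

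*Then $Y_\nu=\tilde O(\Omega^{\varphi(\nu)})$ for every $\nu$. The same holds for $\mathcal L^\circ$ and series without $e$.*

**Proof.** See Appendix C. ∎

### 4.4 Expansions

Subscripts $s,q,v,e$ now denote derivatives, and $\partial_{\bar e_i}=\sum_{j:\,j^*=i}\partial_{e_j}$. At $e=0$, equation (2) becomes
$$(\partial_t-\mathcal L^\circ)H=\sum_i\big[\alpha_iv_iH_{e_i}+b_i(2q_i+q_i^2)H_{\bar e_i}\big].\tag{4}$$

In a *one-gene* formula we omit the index $i$. After differentiating, we set to zero all $e$ variables and all variables of the other genes. The one-gene form of (4) is
$$\begin{aligned}&2am(q+q^2/2)(\Phi_q-\psi)=-\partial_t\Phi+\delta(s-q)\Phi_q+\Big[\beta\frac{(q-s)(1+v)}{1+s}-\mu v\Big]\Phi_v+\alpha v\Phi_e\\&\qquad-(q+q^2/2)\big[a(\Phi_{qq}+\Phi_q^2)+b(1+s)\Phi_s+b(1+q)\Phi_q-2b\Phi_{\bar e}\big],\end{aligned}\tag{5}$$
where
$$\psi=-\frac1{2a}\Big[\frac{\delta}{1+q/2}+b\delta t(1+s)+b(1+q)\Big].$$
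Put $\Lambda=\mu v+\beta s(1+v)/(1+s)$. The coefficients of $q^0$ and $q^1$ give two exact equations at $q=0$:
$$\partial_t\Phi+\Lambda\Phi_v=\delta s\Phi_q+\alpha v\Phi_e,\tag{6}$$
$$\begin{aligned}2am(\Phi_q-\psi)={}&-\partial_t\Phi_q+(\delta s-a)\Phi_{qq}-a\Phi_q^2-(\delta+b)\Phi_q-\Lambda\Phi_{qv}+\alpha v\Phi_{qe}\\&-b(1+s)\Phi_s+2b\Phi_{\bar e}+\frac{\beta(1+v)}{1+s}\Phi_v.\end{aligned}\tag{7}$$

For each gene define
$$\chi=\frac{\delta^2}a,\quad \eta=\frac{\delta(\delta+b)}a,\quad U=\frac{2Cl}k,\quad \bar U_i=\sum_{j:\,j^*=i}U_j,\quad A=\alpha U,\quad h=\frac\beta\mu,$$
$$\Psi=-\frac{\eta+\kappa^2t(1+s)}2,\qquad B=\frac{h(1+s)}{1+s+hs},\qquad g=\frac1{n-\sqrt n\,[\kappa t(1+s)+\rho(1+q)]}.$$
The function $B$ reflects the familiar geometric number of proteins made from one RNA molecule (Shahrezaei and Swain 2008).

**Lemma 4.** *(a) The series $H$ and its first derivatives in $\theta$ are tempered. Both $H_\nu$ and $\Phi_\nu$ are $\tilde O(\Omega^{\varphi_0(\nu)})$.*

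*(b) At $e=0$, identically in all other variables, $\Phi_{e_i}=U_ig_{i^*}+\tilde O(\Omega^{-2})$. If also $q=0$, then*
$$\Phi_e=Ug_*+\frac U{n_*^2}\Big[\frac{2\alpha v}k-\frac UC-2+(1+s_*)\Phi_{s_*}+\Phi_{q_*}\Big]+\tilde O(\Omega^{-5/2}).\tag{8}$$
*Coefficients of $\Phi$ of degree at least two in $e$ are constant in time up to $\tilde O(\Omega^{-5/2})$.*

*(c) For one gene, $\Phi_q=\psi+\tilde O(\Omega^{-1/2})$ and $\Phi_{qv}=\tilde O(\Omega^{-3/2})$. At $q=v=0$, for a constant $\zeta=\zeta(\theta)$,*
$$\partial_t\Phi=s\Psi+\frac s{2\kappa\sqrt n}\Big[\zeta+\frac{\chi^2s}4-\Psi^2-\eta\Psi-\kappa^2(1+s)\Phi_s\Big]+\tilde O(\Omega^{-1}),\tag{9}$$
$$\beta\Phi_v=ABg_*+\frac{A\chi sB^2}{2\kappa(1+s)\sqrt n\,n_*}+\frac A\beta\Big[\frac{\kappa sB^3}{2(1+s)\sqrt n\,n_*}-B^2\partial_tg_*\Big]+\tilde O(\Omega^{-2}).\tag{10}$$

*(d) Suppose the derivative of $H$ along a parameter direction satisfies the $\tilde O$ bounds in (a). Then the derivatives of all remainders in (b) and (c) along that direction satisfy the same bounds as the remainders.*

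**Proof.** See Appendix D. ∎

In particular, at $q=v=e=0$,
$$\Phi^{\rm obs}=\Phi+\sum_i\omega(s_i)\bar U_ig_i+\tilde O(\Omega^{-2}).\tag{11}$$

## 5 Identifiability and convergence of the posterior

### 5.1 Identifiability at every sampling period

**Theorem 1.** *Assume A1 and A2, with any $\Delta>0$.*

*(a) Two networks with the same sampled law have the same wiring and the same rates.*

*(b) Fix a wiring and any $\theta\in\mathbb R^K$. If all finite-dimensional probabilities of the sampled law have derivative zero along $\dot\theta$, then $\dot\theta=0$.*

**Proof.** For (a), let $D$ denote the difference between the two models. For (b), let it denote the derivative along $\dot\theta$. In both cases $D$ satisfies a product rule. By (1) and Lemma 1(c),
$$D\Phi^{\rm obs}(t)=-t\sum_is_i\sqrt{n_i}\,D\kappa_i\quad\text{at sampling times}.\tag{12}$$
We complete each step below for all genes before starting the next.

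*Step 1: the speed of descent.* In case (a), the left side of (12) is $\tilde O(1)$, so $D\kappa_i=0$.

In case (b), we have $(\partial_t-\mathcal L)DH=(D\mathcal L)H$. The coefficients on the right are $\tilde O(\Omega^{\varphi_0+\varsigma})$, by admissibility of $\varphi_0$. Lemma 3 and (12) give $DH_\nu=\tilde O(\Omega^{\varphi_0(\nu)+1/2})$. Differentiating (5) gives $D\Phi_q=\tilde O(1)$, and then (6) gives $\partial_tD\Phi^{\rm obs}=\tilde O(1)$ for each gene. Comparing (12) at $T$ and $T+\Delta$ shows that $D\kappa_i=0$. Lemma 3 now applies with $\varphi_0$, so Lemma 4(d) is available.

Hence, in both cases, $D\Phi^{\rm obs}$ vanishes at sampling times. Every bound on $\partial_tD\Phi^{\rm obs}$ is therefore also a bound on $D\Phi^{\rm obs}$, and
$$\int_T^{T+\Delta}\partial_tD\Phi^{\rm obs}\,dt=0.\tag{13}$$

*Step 2: dimerization, dissociation and protein decay.* By (9) and (11),
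$$\partial_tD\Phi^{\rm obs}=-\tfrac12s\,D\eta+\tilde O(\Omega^{-1/2}).$$
Thus (13) gives $D\eta=0$, and $D\Phi=\tilde O(\Omega^{-1/2})$ at $q=v=0$. Using (9) again,
$$\partial_tD\Phi^{\rm obs}=\frac{s\,D\zeta+s^2D(\chi^2)/4}{2\kappa\sqrt n}+\tilde O(\Omega^{-1}),$$
so $D\chi=0$. The identities
$$b=\kappa^2/\chi,\qquad\delta=\kappa^2/(\eta-\chi),\qquad a=\delta^2/\chi$$
now give $Da=Db=D\delta=0$.

*Step 3: the wiring and the burst size.* Apply $D$ to (4). Its right side is $\tilde O(\Omega^{-1})$. So is the contribution of $D\mathcal L^\circ$, whose terms all contain $\partial_v$. By (11) and Lemma 3, $DH=\tilde O(\Omega^{-1})$ at $e=0$. Equation (5) then gives
$$D\Phi_q=\tilde O(\Omega^{-3/2}).\tag{14}$$
Combining (6), (10) and (11), we find
$$\partial_tD\Phi^{\rm obs}=-\frac s{1+s}D\Big(\frac{AB}{n_*}\Big)+\tilde O(\Omega^{-3/2}).$$
By (13), $D(AB/\lambda_{i^*})=0$. This holds for every $\lambda\in(0,\infty)^G$ and $AB\neq0$, so the wirings agree. Since $AB=Ah-Ah^2s+\cdots$, we also get $DA=Dh=0$.

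*Step 4: translation and RNA decay.* We now have $D\Phi^{\rm obs}=\tilde O(\Omega^{-3/2})$. At $q=v=0$, equations (11) and (10) give
$$D\Phi=-\omega(s)D\bar U/n+\tilde O(\Omega^{-3/2}),\qquad D(\beta\Phi_v)=\tilde O(\Omega^{-3/2}).$$
Apply $D$ to (7). By (14) and Lemma 4(c), the first line of its right side contributes $\tilde O(\Omega^{-3/2})$. Since $(1+s)\omega'+2=-2\omega$ and $\delta b/(am)=\kappa/\sqrt n$, the second line yields
$$\delta s\,D\Phi_q=-\kappa n^{-3/2}s\,\omega(s)D\bar U+\tilde O(\Omega^{-2}).$$
Also, $\partial_tg=\kappa n^{-3/2}(1+s)+\tilde O(\Omega^{-2})$. Equations (6), (10) and (11) therefore give
$$\partial_tD\Phi^{\rm obs}=\frac{\kappa\,\omega(s)}{n^{3/2}}D\bar U-\frac{As}{1+s}\Big[\frac{\kappa sB^3}{2(1+s)\sqrt n\,n_*}-\frac{\kappa_*(1+s_*)B^2}{n_*^{3/2}}\Big]D\frac1\beta+\tilde O(\Omega^{-2}).$$
Here $s_*=s$ for a self-repressing gene, and $s_*=0$ otherwise.

Multiply by $\Omega^{3/2}$, use (13), and let $\Omega\to\infty$. We obtain a rational function of $s$ whose Taylor coefficients all vanish. At $s=-1/(1+h)$, only the $B^3$ term has a pole of order three. Hence $D\beta=0$, and then $D\bar U=0$ and $D\mu=0$.

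*Step 5: binding, unbinding and transcription.* Now $D\mathcal L^\circ=0$. By Lemma 4(b), the right side of (4) equals
$$\sum_i\big[A_iv_ig_{i^*}+b_i(2q_i+q_i^2)\bar U_ig_i\big]H+\tilde O(\Omega^{-2}).$$
The brackets are $\tilde O(\Omega^{-1})$ and are annihilated by $D$, while $DH=\tilde O(\Omega^{-1})$. Applying $D$ thus gives $\tilde O(\Omega^{-2})$. By (11) and Lemma 3, $DH=\tilde O(\Omega^{-2})$ at $e=0$. Equation (5) then gives $D\Phi_q=\tilde O(\Omega^{-5/2})$.

It follows from (6) and (8) that, at $q=0$,
$$\partial_tD\Phi+\Lambda D\Phi_v=f(v)+\tilde O(\Omega^{-5/2}),\qquad f(v)=\frac A{n_*^2}\Big[2v^2D\frac\alpha k-v\frac{DU}C\Big].$$
Write $\Lambda=(\beta/B)(v-v_0)$, where $v_0=-hs/(1+s+hs)$. Differentiate in $v$ and apply the relaxation estimate (17) of Appendix D. This gives
$$D\Phi_v=\frac{f(v)-f(v_0)}{\Lambda}+\tilde O(\Omega^{-5/2}),$$
where the quotient is a polynomial in $v$. Consequently, $\partial_tD\Phi=f(v_0)+\tilde O(\Omega^{-5/2})$.

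By Lemma 4(b), $D\bar U=0$ and the bound on $DH$, the difference $D\Phi^{\rm obs}-D\Phi|_{q=v=0}$ is constant in time up to $\tilde O(\Omega^{-5/2})$. Thus (13) implies
$$2v_0^2\,D(\alpha/k)-v_0\,DU/C=0.$$
As $v_0=-hs+\cdots$, both $DU$ and $D(\alpha/k)$ vanish. Finally, $\alpha=A/U$ and $l=Uk/(2C)$ give $D\alpha=Dk=Dl=0$. ∎

### 5.2 Convergence rate of the posterior

**Theorem 2.** *Assume A1 and A2 and fix the wiring. Let the prior density be bounded above and away from zero on a compact box $\mathsf S\subset\mathbb R^K$ with nonempty interior, and vanish outside it. For every $\Delta>0$ and every true value $\theta_0\in\mathsf S$,*
$$E\big[\,|\theta-\theta_0|^2\mid y_1,\dots,y_N\big]=O_P(1/N).$$

**Proof.** We first find a bounded vector function $f$ of finitely many consecutive observations such that
$$|E_\theta f-E_{\theta'}f|\ge c\,|\theta-\theta'|\qquad(\theta,\theta'\in\mathsf S).\tag{15}$$
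Enumerate the sines and cosines of rational linear forms in finitely many observations. If no finite initial list satisfied (15), there would be pairs $\theta_j\ne\theta_j'$ along which every difference quotient tends to zero. Pass to a subsequence on which both points and their direction of separation converge. Distinct limit points contradict Theorem 1(a). Equal limit points contradict Theorem 1(b), by Lemma 1(c) and Fourier uniqueness.

The rest is a standard testing argument (cf. Ghosal and van der Vaart 2007). Let $\hat\theta\in\mathsf S$ minimize the distance between $E_\theta f$ and the empirical average of $f$. For even $j$, a centered sum of $N$ bounded, stationary, geometrically mixing variables has $j$th moment $O(N^{j/2})$. The constant depends only on $j$, the bound and the mixing estimate (Yokoyama 1980). Hence
$$\sup_{\theta\in\mathsf S}P_\theta(|\hat\theta-\theta|\ge x)\lesssim(\sqrt Nx)^{-j}.$$

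Let $\ell(\theta)$ be the likelihood ratio of the data with respect to $\theta_0$. For $R\ge1$, put $\mathcal A=\{|\hat\theta-\theta_0|\le R/\sqrt N\}$. Taking $j>K+2$, we obtain
$$E_{\theta_0}\Big[\mathbf 1_{\mathcal A}\int_{\mathsf S\cap\{|\theta-\theta_0|>2R/\sqrt N\}}|\theta-\theta_0|^2\ell(\theta)\,d\theta\Big]\lesssim N^{-1-K/2}.$$

By Lemma 1, the Kullback–Leibler divergence between the complete path laws is $O(1+N|\theta-\theta_0|^2)$. Therefore $E_{\theta_0}|\log\ell(\theta)|$ is bounded for $|\theta-\theta_0|\le N^{-1/2}$. Jensen's inequality on this ball gives $(\int_{\mathsf S}\ell)^{-1}=O_P(N^{K/2})$.

On $\mathcal A$, the posterior mean square error is thus at most $4R^2/N+O_P(1/N)$. Since $P_{\theta_0}(\mathcal A^c)\lesssim R^{-j}$, the result follows. ∎

## 6 Conclusion

In networks with one repressor per gene, noisy total protein counts determine the wiring and all rates, however slowly they are sampled. There are no exceptional rates or sampling periods. In particular, the poorly estimated rates of the autoregulatory model can be learned from longer records, at the parametric rate.

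The proof uses very rare events and gives no useful value for the constant in (15). It therefore does not say how long a record must be in practice. Networks with several regulators per gene, or with unobserved proteins, are not covered.

## A Proof of Lemma 1

For small $\epsilon>0$, let
$$W=\prod_i\exp(r_i+\epsilon w_i)(1+2^{-p_i}).$$
Binding and unbinding leave $W$ unchanged. Transcription and dimerization contribute bounded amounts to $QW/W$. Translation, RNA decay, protein decay and dissociation contribute at most
$$\beta r(\mathrm e^\epsilon-1),\qquad-\mu r(1-\mathrm e^{-1}),\qquad-\delta p(1-\mathrm e^{-\epsilon})+\delta p2^{-p},\qquad-\tfrac38bd\,2^{-p},$$
respectively. Hence
$$QW/W\le L-c\sum_i(r_i+p_i+2^{-p_i}d_i),$$
which tends to $-\infty$ as $|x|\to\infty$. Thus $QW\le-W+L$. This gives non-explosion, positive recurrence and $\pi_\theta W\le L$. By concavity, $W^{1/2}$ satisfies a similar drift bound.

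Harris' theorem (Hairer and Mattingly 2011) states that a geometric drift bound and a minorization on a sufficiently large sublevel set imply geometric convergence, with constants depending only on those data. Here the sublevel sets are finite and the chain is irreducible, so the minorization is uniform on compact parameter sets. Therefore
$$\|P_t(x,\cdot)-\pi_\theta\|_{TV}\lesssim W(x)^{1/2}\mathrm e^{-ct},$$
which proves (a).

For $x\neq y$, the balance equations give
$$\pi(y)\ge\pi(x)\,Q(x,y)/|Q(y,y)|.\tag{16}$$
Call the state with free genes and no RNA or protein *empty*. From it, any $x$ can be reached in $O(1+|x|)$ steps through states of size $O(1+|x|)$. Thus $\pi(x)\ge\exp(-L(1+|x|)^2)$.

Integrating $\frac d{dt}\pi_{\theta'}P_t^\theta$ gives
$$\pi_{\theta'}-\pi_\theta=\int_0^\infty\pi_{\theta'}(Q_{\theta'}-Q_\theta)P_t^\theta\,dt.$$
The signed measure multiplying $P_t^\theta$ has mass zero. By the balance equations, its absolute value at $y$ is at most $L|\theta'-\theta|(1+|y|)^2\pi_{\theta'}(y)$. Geometric convergence and $\pi_{\theta'}W\le L$ then give continuity of $\pi_\theta$ and the continuous derivative $\dot\pi=\int_0^\infty\pi\dot QP_t\,dt$.

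Split this integral at $t=R$, and split the starting states at $|y|=R$. Using $\pi P_t=\pi$,
$$|\dot\pi(x)|\lesssim R^3\pi(x)+R\,\mathrm e^{-cR}.$$
The choice $R=(1+|x|)^3$ proves (b).

The path density is $C^1$ in $\theta$, with logarithmic gradient $S$. The second moment of $fS$ is locally bounded. By Fubini's theorem, increments of $E_\theta f$ are line integrals of $E_\theta[fS]$. The latter is continuous by Scheffé's lemma and uniform integrability. This proves (c). ∎

## B Proof of Lemma 2

*The initial RNA count.* Apply (16) along the following path from the empty state. First transcribe until every $r_i=\lceil\Omega/\log\Omega\rceil$. Each step contributes a factor at least $c/\Omega$. Then translate, dimerizing whenever $p_i$ reaches $\lceil\sqrt\Omega\rceil$, until $Z=z$. These $O(\Omega)$ steps have hazards at least $c\Omega/\log\Omega$, while the total hazard is $O(\Omega)$. Hence
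$$\pi(Z=z)\ge\exp(-L\Omega\log\log\Omega).$$

The process $r_i$ is dominated by an infinite-server queue with arrival rate $\alpha_iC_i$, so its stationary tail is at most a Poisson tail. Given $Z(-T)=z$, we therefore have $r_i(-T)\le\Omega/\sqrt{\log\Omega}$ with overwhelming probability. Its moments are polynomially bounded. The same domination bounds the moments of $\sup|X|$, and Lemma 1(b) then bounds those of $S$.

The remaining assertions hold with overwhelming probability. Each estimate is applied to the process stopped when an earlier bound fails. We omit the gene index.

*Production.* The initial RNA molecules all decay by time $-T/2$, and at most $\log^3\Omega$ new ones appear before $2T$. Their numbers of translations are independent geometric variables. There are thus $O(\Omega/\sqrt{\log\Omega})$ translations in total, and at most $\log^5\Omega$ after $-T/2$. In particular, all counts are $O(\Omega)$.

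*An upper bound on monomers.* The upward jump rate of $p$ is $O(\Omega)$. If $L$ is large and $p\ge L\sqrt\Omega$, jumps of $p$ occur at rate at least $\Omega$. Each is a dimerization with probability at least $3/4$, and a decay with probability $O(\Omega^{-1/2})$.

Comparison with a biased random walk shows that $p$ falls below $L\sqrt\Omega$ within $O(\Omega)$ jumps. This takes time $O(1)$ and involves $O(\sqrt\Omega)$ decays. Each of the polynomially many later excursions reaches $2L\sqrt\Omega$ with probability at most $\exp(-c\sqrt\Omega)$. There are consequently $O(\sqrt\Omega\,T)$ decays in all. This proves the bound on $Z(0)$, and gives $Z(t)=Z(-T/2)+O(\sqrt\Omega\,T)$ for $t\ge-T/2$.

*Concentration.* Put $\hat m=\rho\sqrt{Z(-T/2)}$. After $-T/2$, the jump rate of $p$ has order $\Omega$ and its drift is
$$-a(p^2-\hat m^2)+O(\sqrt\Omega\,T).$$
When $|p-\hat m|\ge\Omega^{1/3}$, the mean step towards $\hat m$ is at least $c\Omega^{-1/6}$. For small $c'$, the quantity $\exp(c'\Omega^{-1/6}|p-\hat m|)$ then contracts in mean by a factor $1-c''\Omega^{-1/3}$ per jump. Initially it is at most $\exp(L\Omega^{1/3})$.

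Thus $|p-\hat m|$ falls below $\Omega^{1/3}$ within $\Omega$ jumps, hence before time $0$. Each later excursion reaches $2\Omega^{1/3}$ with probability at most $\exp(-c\Omega^{1/6})$.

Finally, Bernstein's martingale inequality puts the number of decays in $[0,t]$ within $\Omega^{1/3}$ of $\delta\int_0^tp$, uniformly for $t\le2T$. Since $\hat m=\rho\sqrt{Z(0)}+O(T)$, the stated bounds follow. ∎

## C Proof of Lemma 3

*A maximum principle.* Let $\varphi$ be admissible. Suppose that numbers $x_\nu\le L+0.4|\nu|$ satisfy
$$x_\nu\le\max\Big\{\varphi(\nu),\ \max_{\nu\to\nu'}(x_{\nu'}-\text{cost})\Big\}.$$
We claim that $x_\nu\le\varphi(\nu)$ for all $\nu$.

If $x_\nu>\varphi(\nu)$, some arrow satisfies $x_{\nu'}\ge x_\nu+\text{cost}>\varphi(\nu')$. Repeating produces an infinite path. By P1, the cost $J$ of any initial segment satisfies
$$x_\nu+J\le L+0.4(|\nu|+2J).$$
The total cost is therefore finite. Positive costs are at least $1/2$, so eventually every arrow has cost zero. This contradicts P2 and proves the claim.

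*Application.* Set
$$x_\nu=\sup_{\epsilon>0}\ \limsup_{\Omega\to\infty}\ \frac{\log\sup_{[\epsilon T,2T]}|Y_\nu|}{\log\Omega}.$$
For non-pure $\nu$, solve (3) from time $\epsilon T/2$. The initial value is multiplied by at most $\exp(-c\epsilon T)$, which is smaller than every power of $\Omega$. The right side gains a factor $\gamma_\nu^{-1}$. For pure $\nu$, integrate (3) from a neighboring sampling time and use (ii), together with the additional arrows. In both cases the maximum principle applies.

For time derivatives, argue by induction on $j$. Since $\mathcal L$ is affine in $t$,
$$(\partial_t-\mathcal L)\partial_t^jY=\partial_t^jF+j(\partial_t\mathcal L)\partial_t^{j-1}Y.$$
By admissibility and the induction hypothesis, the right side has the size required in (i). For pure $\nu$, the required bound on $\partial_t^jY_\nu$ follows directly from (3). The preceding argument therefore applies to $\partial_t^jY$. Passing to $\mathcal L^\circ$ only removes monomials and arrows. ∎

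## D Proof of Lemma 4

*(a)* Consider the logarithm of the product inside the expectation defining $H$. On the event of Lemma 2, its linear coefficients are $O(\Omega^{0.4})$ and its higher coefficients are $O(\sqrt\Omega\,T)$. The coefficient of $\nu$ in the product thus has conditional $L^2$ norm $O(\Omega^{0.4|\nu|})$. The complementary event is negligible by the moment bounds.

By Lemma 1(c) and the Cauchy–Schwarz inequality, a derivative in $\theta$ costs one fixed power of $\Omega$. So does each time derivative, by (2). This proves temperedness.

At time zero, $n_i-w_i$ is bounded and $r_i\le\log^3\Omega$ on the same event. Hence $|H_\nu(0)|\le\Omega^{0.4\deg_q\nu+o(1)}$. Equation (3) gives
$$\int_0^{2T}|H_\nu|\,dt\le\Omega^{-\varsigma(\nu)+o(1)}\Big(|H_\nu(0)|+\sum_{\nu\to\nu'}\int_0^{2T}|\mathcal L_{\nu\nu'}H_{\nu'}|\,dt\Big).$$
Apply the maximum principle of Appendix C to the growth exponents of these integrals, with $\varphi(\nu)=(\deg_q\nu-1)_+/2$. This function is admissible: an arrow raises $\deg_q$ by at most one, and raising it from a positive value costs at least $1/2$.

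The integrals with $\deg_q\nu\le1$ are therefore at most $\Omega^{o(1)}$. Only these coefficients enter (3) for a pure monomial, so pure coefficients are bounded by $\Omega^{o(1)}$ throughout $[0,2T]$. Lemma 3 with $\varphi_0$ now gives the bounds on $H$. They pass to $\Phi$, because $H$ has constant term one and $\varphi_0(\nu\nu')\ge\varphi_0(\nu)+\varphi_0(\nu')$.

*(b)* Let $H_{[j]}$ be the coefficient of $\prod_ie_i^{j_i}$, regarded as a series in the other variables. Retaining the leading binding and unbinding terms in (2), we get for $j\ne0$
$$\Big(\sum_i\tfrac12k_in_{i^*}j_i\Big)H_{[j]}=\sum_{i:\,j_i>0}l_i(C_i-j_i+1)H_{[j-\mathbf 1_i]}+\tilde O(\Omega^{1/2-|j|}).$$
By induction, $H$ agrees with
$$H_{[0]}\prod_i\Big(1+\frac{U_ie_i}{C_in_{i^*}}\Big)^{C_i}$$
up to $\tilde O(\Omega^{-|j|-1/2})$ in that coefficient. Taking logarithms proves the assertion about degrees at least two. It also shows that $H_e=(U/n_*)H+\tilde O(\Omega^{-3/2})$ at $e=0$.

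Let $\mathcal X^\circ$ be $\mathcal X$ without its last sum. Differentiating $\partial_tH=\mathcal LH$ in $e_i$ at $e=0$ gives
$$(\partial_t-\mathcal L^\circ)H_e=lCH+(\alpha v-l-k)H_e-\tfrac k2(n_*-\mathcal X_*^\circ)H_e+\tilde O(\Omega^{-2}).$$
Substitute the approximation of $H_e$ on the left and use (4). The left side is $\tilde O(\Omega^{-1})$ in general. It is $\tilde O(\Omega^{-3/2})$ at $q=0$, where the terms of $\mathcal L^\circ$ containing $m$ vanish. On the right,
$$n_*-\mathcal X_*^\circ=g_*^{-1}-(1+s_*)\partial_{s_*}-(1+q_*)\partial_{q_*}.$$
Use the same approximation in every term except $g_*^{-1}H_e$, and solve for $H_e/H$. This gives both formulas in (b).

*(c)* The right side of (5) is $\tilde O(1)$, and its derivative in $v$ is $\tilde O(\Omega^{-1})$. This proves the bounds on $\Phi_q-\psi$ and $\Phi_{qv}$.

At $q=0$ we have
$$\delta\psi=\Psi,\qquad\partial_t\psi=-\frac{b\delta(1+s)}{2a},\qquad\psi_q=\frac{\delta-2b}{4a},\qquad\frac\delta{2am}=\frac\chi{2\kappa\sqrt n}.$$
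Replace $\Phi_q$ by $\psi$ on the right of (7), and insert the result in (6) at $v=0$. Since
$$-\partial_t\psi+(\delta s-a)\psi_q=\frac{\chi s}4+\frac{b\delta}{2a}-\frac{\delta-2b}4,$$
we obtain (9), with $\zeta$ equal to $\chi$ times the last two terms.

For (10), we use the following relaxation estimate. If $Y(t;s,v)$ has polynomially bounded coefficients, then
$$\partial_tY+\partial_v(\Lambda Y)=\tilde O(\Omega^{-x})\quad\Longrightarrow\quad Y=\tilde O(\Omega^{-x}).\tag{17}$$
Indeed, the coefficient of $s^jv^{j'}$ is damped at rate $\mu(j'+1)$. It is otherwise coupled only to finitely many coefficients with smaller $j$. Induction on $j$ proves (17).

Put $M=\partial_v\Lambda=\beta/B$. Differentiating (6) in $v$ and using (b),
$$\partial_t\Phi_v+\partial_v(\Lambda\Phi_v)=Ag_*+\delta s\Phi_{qv}+\tilde O(\Omega^{-2}).\tag{18}$$
By (17), $\Phi_v=A/(n_*M)+\tilde O(\Omega^{-3/2})$.

Next differentiate (7) in $v$. By (b) and the bound on $\Phi_{qv}$, only the terms containing $\Phi_s$ and $(1+v)\Phi_v$ contribute more than $\tilde O(\Omega^{-3/2})$. As $M_s=\beta/(1+s)^2$, they give
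$$\delta s\Phi_{qv}=\frac{A\beta s}{2\kappa(1+s)\sqrt n\,n_*}\Big[\frac{\kappa^2}{M^2}+\frac\chi M\Big]+\tilde O(\Omega^{-2}).$$
Up to $\tilde O(\Omega^{-2})$, the right side of (18) is therefore a series $F$ that is affine in $t$ and independent of $v$. By (17),
$$\Phi_v=F/M-\partial_tF/M^2+\tilde O(\Omega^{-2}).$$
Multiplying by $\beta$ gives (10).

*(d)* Each remainder above is obtained from coefficients of $H$ and their time derivatives by finitely many algebraic operations and applications of (17). The multipliers are smooth in $\theta$, and differentiating them does not change their orders in $\Omega$. The product rule handles the algebraic operations. Differentiating (17) in $\theta$ adds the forcing term $-\partial_v(\dot\Lambda Y)$, which is already $\tilde O(\Omega^{-x})$. ∎

## References

- Bladt M, Sørensen M (2005) Statistical inference for discretely observed Markov jump processes. J R Stat Soc B 67:395–410
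- Blevins JR (2017) Identifying restrictions for finite parameter continuous time models with discrete time data. Econometric Theory 33:739–754
- Browning AP, et al (2025) Exact identifiability analysis for a class of partially observed near-linear stochastic differential equation models. arXiv:2503.19241
- Ceccarelli A, Browning AP, Baker RE (2026) Structural identifiability of partially-observed stochastic processes: from single-particle trajectories to total particle density data. arXiv:2605.13504
- Douc R, Moulines E, Olsson J, van Handel R (2011) Consistency of the maximum likelihood estimator for general hidden Markov models. Ann Stat 39:474–513
- Douc R, Olsson J, Roueff F (2020) Posterior consistency for partially observed Markov models. Stoch Process Appl 130:733–759
- Elowitz MB, Leibler S (2000) A synthetic oscillatory network of transcriptional regulators. Nature 403:335–338
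- Enciso G, Erban R, Kim J (2021) Identifiability of stochastically modelled reaction networks. Eur J Appl Math 32:865–887
- Faul L, Hoessly L, Xia P (2025) Identifiability of SDEs for reaction networks. arXiv:2505.07638
- Gardiner CW, Chaturvedi S (1977) The Poisson representation. I. J Stat Phys 17:429–468
- Gardner TS, Cantor CR, Collins JJ (2000) Construction of a genetic toggle switch in *Escherichia coli*. Nature 403:339–342
- Ghosal S, van der Vaart A (2007) Convergence rates of posterior distributions for noniid observations. Ann Stat 35:192–223
- Golightly A, Wilkinson DJ (2005) Bayesian inference for stochastic kinetic models using a diffusion approximation. Biometrics 61:781–788
- Golightly A, Wilkinson DJ (2011) Bayesian parameter inference for stochastic biochemical network models using particle Markov chain Monte Carlo. Interface Focus 1:807–820
- Grunberg TW, Del Vecchio D (2021) Identifiability of chemical reaction networks with intrinsic and extrinsic noise from stationary distributions. arXiv:2109.09943
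- Hairer M, Mattingly JC (2011) Yet another look at Harris' ergodic theorem for Markov chains. Progr Probab 63:109–117
- Hansen LP, Scheinkman JA (1995) Back to the future: generating moment implications for continuous-time Markov processes. Econometrica 63:767–804
- Kang HW, Kurtz TG (2013) Separation of time-scales and model reduction for stochastic reaction networks. Ann Appl Probab 23:529–583
- Koblents E, Míguez J (2014) A comparison of nonlinear population Monte Carlo and particle Markov chain Monte Carlo algorithms for Bayesian inference in stochastic kinetic models. arXiv:1404.5218
- Komorowski M, Costa MJ, Rand DA, Stumpf MPH (2011) Sensitivity, robustness, and identifiability in stochastic chemical kinetics models. Proc Natl Acad Sci USA 108:8645–8650
- Munsky B, Trinh B, Khammash M (2009) Listening to the noise: random fluctuations reveal gene network parameters. Mol Syst Biol 5:318
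- Shahrezaei V, Swain PS (2008) Analytical distributions for stochastic gene expression. Proc Natl Acad Sci USA 105:17256–17261
- Speakman JMO (1967) Two Markov chains with a common skeleton. Z Wahrsch Verw Gebiete 7:224
- Yokoyama R (1980) Moment bounds for stationary mixing sequences. Z Wahrsch Verw Gebiete 52:45–57
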